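\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\SSS}{\mathcal{S}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\KKK}{\mathcal{K}}
\newcommand{\DDD}{\mathcal{D}}
\newcommand{\ee}{\mathfrak{e}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}

\title{Counting from the initial state:\\ a short proof of the Curious Explorer bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Guarantees for policy gradient methods usually need a restart distribution that covers the state space. Curious Explorer, introduced by Miani, Parton and Romito, builds restart distributions from a single initial state, and its main theorem bounds how often any policy can visit the states that remain poorly covered.
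In this paper we prove that theorem in a few lines, from the observation that every restart distribution of the algorithm gives the initial state probability at least $1/2$. The original argument needs a lemma comparing several consecutive rollouts with a single one. Our proof makes no such comparison, and a four-state example shows that the lemma is in fact false.
The shorter proof also halves the last term of the bound, and we show that none of the three resulting constants can be lowered.
\end{abstract}

\section{Introduction}

Policy Gradient (PG) methods, starting with \texttt{REINFORCE} \cite{Wil}, improve a policy using the trajectories that it generates. They therefore learn little about states that the current policy seldom reaches. Kakade and Langford \cite{KL} dealt with this by restarting trajectories from a well-spread distribution, and later global convergence rates, such as those in \cite{AKLM,MXSS}, depend on how well that distribution covers the state space.

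When the environment can only be reset to one state $s_0$, coverage has to be learned. Curious Explorer (CE), due to Miani, Parton and Romito \cite{MPR,MPRj}, does so by alternating two operations. It asks an optimizer for a policy that seeks the poorly visited states, and it uses that policy to move the restart distribution. The main result about CE \cite[Theorem~1]{MPR} bounds the largest visitation that a policy can give to the poorly visited states, summed over the iterations. The bound involves the errors of the optimizer, the thresholds that define ``poorly visited'', and a parameter $\ee$ of the environment called the \emph{exploitative factor}.

The delicate point is to obtain $\ee$, rather than the number of states. The factor $\ee$ is defined by trajectories that start at $s_0$, whereas CE optimizes and counts visits from restart distributions that change at every iteration.

\section{Original contribution}

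We give a short and self-contained proof of \cite[Theorem~1]{MPR}, for the same algorithm and under the same hypotheses, with $\ee$ in place of $2\ee$. See Theorem~\ref{thm:main}.

The proof in \cite{MPR} measures the progress of each new policy from the current restart distribution. At the end it must return to $s_0$, and for this it uses a lemma \cite[Lemma~2]{MPR} stating that a succession of rollouts, under different policies, visits no state more than the best single policy started at $s_0$. The proof of that lemma is only sketched.

We measure progress from $s_0$ throughout. The factor $\ee$ then appears by its definition, and nothing has to be proved about successions of rollouts. The only property of a restart distribution $\mu$ that we use is $\mu(s_0)\ge1/2$, in the form
\[
f(s_0)\le 2\,\mathbb{E}_{\mu}[f]\qquad\text{for every }f\ge0.
\]
This one inequality transfers to $s_0$ both the guarantee of the optimizer and the visit counts. The only other fact we need about decision processes is the textbook existence of an optimal policy.

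Removing the lemma also closes a gap, because the lemma and the estimate deduced from it both fail on a chain of four states (Section~\ref{sec:examples}). Finally, Theorem~\ref{thm:sharp} shows that our constants are optimal. The proof of Theorem~\ref{thm:main} depends on neither of these complements.

\section{Related Work}

Steering an agent towards insufficiently known states, and observing that each state can absorb only a limited number of visits before it becomes known, goes back to $\text{E}^3$ \cite{KS} and \texttt{R-MAX} \cite{BT}. The closest work to ours is \cite{MPR} itself. We keep its way of counting, which separates, for each state, the last iteration at which that state is poorly visited. We apply the count to a different sequence of distributions.

\texttt{PC-PG} \cite{AHKS} rewards the regions missed by a cover of earlier policies, and controls the visits to them by a potential function argument \cite[Lemma~B.3]{AHKS}. Its cover is by design an average of visitation distributions from $s_0$. This is not so for CE, but our proof shows that the counts of CE dominate counts of that kind up to a factor~$2$.

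Xie et al.\ \cite[Section~3.2]{XFBJK} call the finite-horizon, state-action analogue of $\ee$ \emph{cumulative reachability}. They identify it with the coverability coefficient and use it to bound a burn-in phase by a similar count. There too, all trajectories begin at the initial state.

Transferring near-optimality from one starting distribution to another is a standard step in PG analysis; see for instance the factor $\lVert1/\mu\rVert_\infty$ in \cite[Theorem~4]{MXSS}. We claim no novelty for this step or for the count. Our contribution is to notice that doing the transfer \emph{before} the count removes the difficult part of the analysis of CE.

\section{Background}

We use the setting of \cite{MPR}. A Markov Decision Process (MDP) has finite sets $\SSS$ of states and $\AAA$ of actions, an initial state $s_0$, transition probabilities $\PPP(s'|s,a)$ and a reward $r:\SSS\times\AAA\to[0,1]$. We fix a discount factor $\gamma\in[0,1)$ and write $\Pi$ for the set of all stationary, possibly randomized, policies.

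Let $X_0,X_1,\dots$ be the states along a trajectory of $\pi\in\Pi$. The \emph{state visitation distributions} of $\pi$ from a state $u$ and from a distribution $\mu$ are
\[
d^\pi_u(s):=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb{P}^\pi(X_t=s\mid X_0=u),
\qquad
d^\pi_\mu(s):=\sum_{u\in\SSS}\mu(u)\,d^\pi_u(s).
\]
For $\KKK\subseteq\SSS$ we write $d^\pi_\mu(\KKK):=\sum_{s\in\KKK}d^\pi_\mu(s)$. The exploitative factor is
\[
\ee:=\sum_{s\in\SSS}\max_{\pi\in\Pi}d^\pi_{s_0}(s).
\]
The normalized \emph{value} of $\pi$ from $\mu$ is $V_\pi(\mu):=\sum_{s,a}d^\pi_\mu(s)\pi(a|s)r(s,a)$, and likewise from a state. If the reward is the indicator of a set $\KKK$ of states, the value is $d^\pi_\mu(\KKK)$.

For every reward there is an \emph{optimal policy}, that is, a $\pi^*\in\Pi$ with
\begin{equation}\label{eq:bellman}
V_{\pi^*}(u)\ge V_\pi(u)\qquad\text{for all }\pi\in\Pi\text{ and all }u\in\SSS.
\end{equation}
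This is classical \cite[Section~6.2]{Put}, and Remark~\ref{rem:bellman} recalls the usual proof.

A \emph{PAC solver} \texttt{opt} receives a reward $r$, restarts from a distribution $\mu$, and parameters $\epsilon,\delta$. Whatever the input, with probability at least $1-\delta$ the call \emph{succeeds}: it returns $\hat\pi\in\Pi$ such that
\[
V_{\hat\pi}(\mu)\ge\max_{\pi\in\Pi}V_\pi(\mu)-\epsilon.
\]

\section{Results}

Both theorems below are proved in Appendix~\ref{app:proofs}.

\subsection{The exploration phase}

Algorithm~\ref{alg:CE} is \cite[Algorithm~2]{MPR} in our notation. The set $\KKK_n$ consists of the \emph{poorly visited states} at step $n$. The thresholds are arbitrary, so a state may leave this set and enter it again later.

\begin{algorithm}[ht]
\caption{Curious Explorer \cite{MPR}}\label{alg:CE}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a solver \texttt{opt} and nonnegative sequences $(\beta_n)$, $(\epsilon_n)$, $(\delta_n)$.
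\STATE Let $\pi_0$ be the uniform policy and $\mu_{-1}:=\ind{\{s_0\}}$.
\FOR{$n=0,1,2,\dots$}
  \STATE $\DDD_n:=d^{\pi_n}_{\mu_{n-1}}$
  \STATE $\KKK_n:=\{s\in\SSS:\sum_{i=0}^n\DDD_i(s)\le\beta_n\}$ and $r_n(s,a):=\ind{\KKK_n}(s)$
  \STATE $\mu_n:=\frac12\DDD_n+\frac12\ind{\{s_0\}}$
  \STATE $\pi_{n+1}:=\texttt{opt}(r_n,\mu_n,\epsilon_n,\delta_n)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Given $N$, let $\tilde n(s):=\max\{n\le N:s\in\KKK_n\}$. If $s$ lies in none of $\KKK_0,\dots,\KKK_N$, we read $\beta_{\tilde n(s)}$ as $0$.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:CE} on any MDP, with any PAC solver and any thresholds $\beta_n\ge0$. For each $N\ge0$, with probability at least $1-\sum_{n=0}^N\delta_n$,
\begin{equation}\label{eq:main}
\sum_{n=0}^N\max_{\pi\in\Pi}d^\pi_{s_0}(\KKK_n)
\le 2\sum_{n=0}^N\epsilon_n+2\sum_{s\in\SSS}\beta_{\tilde n(s)}+\ee.
\end{equation}
\end{theorem}

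Theorem~1 of \cite{MPR} is the same statement with $2\ee$ as the last term, so it follows at once.

\subsection{Two examples: a chain and a star}\label{sec:examples}

The first example shows why we count from $s_0$. Lemma~2 of \cite{MPR} asserts that
\begin{equation}\label{eq:false1}
d^\pi_\mu(s)\le\max_{\pi'\in\Pi}d^{\pi'}_{s_0}(s)
\end{equation}
whenever $\mu$ is obtained from $s_0$ by one or more steps of the form $\nu\mapsto d^\sigma_\nu$, with $\sigma\in\Pi$. It is used there to deduce, for each state $s$,
\begin{equation}\label{eq:false2}
\sum_{n\le N:\,s\in\KKK_n}\DDD_{n+1}(s)\le\beta_{\tilde n(s)}+\max_{\pi\in\Pi}d^\pi_{s_0}(s).
\end{equation}
Take the deterministic chain $s_0\to s_1\to s_2\to s_3$, with one action, $s_3$ absorbing and $\gamma=1/4$. There is only one policy, and
\[
\DDD_0=d_{s_0}=\Bigl(\frac34,\frac3{16},\frac3{64},\frac1{64}\Bigr),
\qquad
d_{\DDD_0}(s_3)=\sum_{j=0}^3\DDD_0(s_j)\gamma^{3-j}=\frac{13}{256}>\frac1{64}.
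\]
Thus \eqref{eq:false1} fails for $\mu=\DDD_0$. With $N=0$ and $\beta_0=1/64$ we have $s_3\in\KKK_0$ and $\DDD_1(s_3)=17/512>2/64$, so \eqref{eq:false2} fails too. The reason is that discounting starts afresh at each restart, so two consecutive rollouts travel farther than one.

The trivial bound $\DDD_{n+1}(s)\le1$ could be used instead of \eqref{eq:false1}, but it gives $|\SSS|$ in place of $\ee$. This can be much weaker: every MDP with one action has $\ee=1$.

The second example is a star, in which each action leads from $s_0$ to its own absorbing state. It shows that the short proof gives the best constants.

\begin{theorem}\label{thm:sharp}
Suppose that Theorem~\ref{thm:main} holds with the right-hand side of \eqref{eq:main} replaced by $a\sum_{n}\epsilon_n+b\sum_s\beta_{\tilde n(s)}+c\,\ee$, for absolute constants $a,b,c\ge0$. Then $a\ge2$, $b\ge2$ and $c\ge1$.
\end{theorem}

\section{Limitations and future work}

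Theorem~\ref{thm:main} shares two idealizations with the original: the distributions $\DDD_n$ are known exactly, and the solver competes with all stationary policies. A restricted policy class need not contain a policy satisfying \eqref{eq:bellman}, and we leave open what the right bound is in that case.

We do not address the two statements about \texttt{REINFORCE} in \cite[Theorems~2 and~3]{MPR}. The proof of the former invokes \eqref{eq:false1} once more, to bound a mismatch coefficient, and that step needs a separate argument.

All numbering and all comparisons in this paper, including the counterexample, refer to the arXiv version \cite{MPR}. We have not seen the full text of the journal version \cite{MPRj}.

\appendix

\section*{Appendix}

\section{Proofs of Theorems}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given the past, the call to \texttt{opt} at step $n$ fails with probability at most $\delta_n$. So with probability at least $1-\sum_{n=0}^N\delta_n$ the calls at steps $0,\dots,N$ all succeed. Fix such a run, and put $x_n:=d^{\pi_{n+1}}_{s_0}$.

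Since $\mu_n(s_0)\ge1/2$, every function $f\ge0$ on $\SSS$ satisfies $f(s_0)\le2\sum_u\mu_n(u)f(u)$. Apply this first to the gap $f(u)=d^{\pi^*}_u(\KKK_n)-d^{\pi_{n+1}}_u(\KKK_n)$, where $\pi^*$ is optimal for $r_n$. The gap is nonnegative by \eqref{eq:bellman}, and its $\mu_n$-average is at most $\epsilon_n$. Apply it then to $f(u)=d^{\pi_{n+1}}_u(s)$, whose $\mu_n$-average is $\DDD_{n+1}(s)$. We obtain
\begin{equation}\label{eq:two}
\max_{\pi\in\Pi}d^\pi_{s_0}(\KKK_n)\le x_n(\KKK_n)+2\epsilon_n
\qquad\text{and}\qquad
x_n(s)\le2\DDD_{n+1}(s).
\end{equation}
Let $s\in\KKK_0\cup\dots\cup\KKK_N$ and $m=\tilde n(s)$. Using the second inequality for $n<m$, and then $s\in\KKK_m$,
\[
\sum_{n\le N:\,s\in\KKK_n}x_n(s)
\le2\sum_{i=1}^{m}\DDD_i(s)+x_m(s)
\le2\beta_m+\max_{\pi\in\Pi}d^\pi_{s_0}(s).
\]
Summing over these $s$ gives $\sum_{n=0}^Nx_n(\KKK_n)\le2\sum_s\beta_{\tilde n(s)}+\ee$. The first inequality in \eqref{eq:two}, summed over $n$, now gives \eqref{eq:main}.
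\end{proof}

\begin{remark}
The same proof covers a general starting distribution $\rho$: if $\mu_n=\frac12\DDD_n+\frac12\rho$, replace $f(s_0)$ by $\mathbb{E}_\rho[f]$ and $d^\pi_{s_0}$ by $d^\pi_\rho$, also in the definition of $\ee$.
\end{remark}

\begin{remark}\label{rem:bellman}
For completeness, here is the standard proof of \eqref{eq:bellman}. For $g:\SSS\to\mathbb{R}$ let
\[
T_\pi g(u):=\sum_a\pi(a|u)\Bigl[(1-\gamma)r(u,a)+\gamma\sum_{v}\PPP(v|u,a)g(v)\Bigr],
\]
and let $Tg(u)$ be the maximum of the bracket over $a$. These maps are monotone $\gamma$-contractions in the supremum norm, and $V_\pi$ is the fixed point of $T_\pi$. Let $W$ be the fixed point of $T$, and let $\pi^*$ choose at each state an action maximizing the bracket for $g=W$. Then $T_{\pi^*}W=W$, so $V_{\pi^*}=W$. For any $\pi$ we have $T_\pi W\le W$, so $V_\pi=\lim_jT_\pi^jW\le W$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
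Let $0<\gamma<1$. Consider the MDP with $k$ actions in which action $j$ leads from $s_0$ to an absorbing leaf $\ell_j$. Here $\ee=1-\gamma+k\gamma$, $\DDD_0(s_0)=1-\gamma$, $\DDD_0(\ell_j)=\gamma/k$, and
\[
\DDD_{n+1}(s_0)=(1-\gamma)\mu_n(s_0),
\qquad
\DDD_{n+1}(\ell_j)=\tfrac12\DDD_n(\ell_j)+\gamma\mu_n(s_0)\pi_{n+1}(j|s_0).
\]
In particular $\mu_n(s_0)\le1-\gamma/2$, and a leaf $\ell$ chosen by none of $\pi_1,\dots,\pi_n$ has $\sum_{i=0}^n\DDD_i(\ell)<2\gamma/k$. Write $L$ for the left-hand side of \eqref{eq:main}. The solvers below never fail, so we take $\delta_n=0$.

\emph{The constant $a$.} Take $k=2$, $\beta_n=1$ and $\epsilon_n=\gamma(1-\gamma/2)$. For the reward $r_n$, the gap of any policy is $0$ at the leaves and at most $\gamma$ at $s_0$. Hence every policy is $\epsilon_n$-optimal from $\mu_n$, and the solver may always choose action $1$. Then $\ell_2\in\KKK_n$ for all $n$, so
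\[
(N+1)\gamma\le L\le a(N+1)\gamma(1-\gamma/2)+3b+c\,\ee.
\]
Letting $N\to\infty$ and then $\gamma\to1$ gives $a\ge2$.

\emph{The constant $b$.} Take $k=1$, $\gamma>1/2$, $\epsilon_n=0$ and $\beta_n=\sum_{i=0}^n\DDD_i(s_0)$. These thresholds are determined in advance, as there is only one policy. Since $\DDD_i(s_0)<1/2<\DDD_i(\ell_1)$, we have $\KKK_n=\{s_0\}$, so
\[
(N+1)(1-\gamma)=L\le b(1-\gamma)\bigl(1+N(1-\gamma/2)\bigr)+c.
\]
The same limits give $b\ge2$.

\emph{The constant $c$.} Take $N=k-1$, $\beta_n=2/k$, $\epsilon_n=0$, and a solver that returns deterministic optimal policies. At every step $n\le N$ some leaf has not yet been chosen, and so lies in $\KKK_n$. Thus $k\gamma\le L\le4b+c(1+k\gamma)$, and $k\to\infty$ gives $c\ge1$.
\end{proof}

\end{document}
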